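\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\FF}{\mathbb{F}}
\begin{document}
\title{Secure D2D Coded Caching on a Cycle against Locally Bounded Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure device-to-device (D2D) caching on a cycle, a coalition that contains
a complete reception window can always reconstruct the library. We ask what it
costs to protect the library from the other coalitions, however large they are.
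There are \(N\ge2\) files and \(K\ge3(h+1)\) users, each of whom hears \(h=2r\)
neighbors in one round of local broadcasts. Secrecy against every coalition
without a complete window requires cache size at least \((N/2)\log_2(h+2)\),
whereas \(N+h+1\) suffices against all coalitions of \(h\) users. Linear
placement requires \(N\lambda(h+2)\), where \(\lambda\) interpolates \(\log_2\)
linearly between powers of two. A tree-structured sharing code attains this
linear bound up to an additive \(h+1+N(h+2)/K\). More generally, let a coalition
have at most \(\ell\le h\) members in each window, and put \(g=h+1-\ell\). For
\(N\ge h\), the minimum cache size is \(\Theta((N/g)\log(2(h+2)/g))\). For
\(N\ge K\), the minimum peak sum load is exactly \(K\ell/g\) when \(h+1\) divides
\(K\). For \(N\ge K\) and any cache size \(M\) at least \(27\) times the minimum,
the optimal load is \(\Theta((K/g)(\ell+N/M))\). The implied constants are
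absolute.
\end{abstract}

\section{Introduction}

Fang, Liu, and Kang \cite{FLK} study secure D2D caching among \(K\) users on a
cycle. Each user hears the \(h=2r\) neighbors within radius \(r\), and no single
user may learn about a file that it did not request. Their lifting construction
gives each sender one share of every file, with one random pad per file. This
meets the single-user requirement. However, any two users can cancel the pad,
and any \(h+1\) users can decode the library, wherever they are located.

Some collusion cannot be resisted. A user and its \(h\) neighbors form a
\emph{window}. They can simulate that user's reception under every demand, so
together they hold the library. In a fully connected network, the only window
is the set of all users. On a long cycle, a window is a small and special set,
and many much larger coalitions contain none. We ask whether all these
coalitions can be kept ignorant, and at what cost in memory and load. We also
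treat coalitions with at most \(\ell\) members per window. They can include
about a fraction \(\ell/(h+1)\) of the network.

Full protection is possible, and its memory cost per file grows as \(\log h\).
The construction arranges the receivers in binary trees. A sender stores one
symbol for each maximal tree node inside its transmission range, and a receiver
decodes along its path to the root. The converse considers coalitions that miss
two users near the opposite ends of a window. Every dyadic distance from those
ends contributes a separate amount of entropy to the caches.

\subsection{Contributions and Main Results}

Let \(N\ge2\) be the number of files, \(L=h+1\) the window length, and
\(K\ge3L\). Cache size \(M\) and peak sum load \(R\) are measured in files.
Logarithms have base two.

\emph{A logarithmic price for maximal secrecy.}
Theorem~\ref{thm:max} treats all coalitions that contain no window. Every scheme
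has \(M\ge(N/2)\log(h+2)\). Under linear placement, we determine the exact
memory per file as \(N\to\infty\), provided that \(2^{\lfloor\log(h+2)\rfloor}\)
divides \(K\). Its value is \(\log(h+2)\) when \(h+2\) is a power of two. For
other \(K\), it is determined to within \((h+2)/K\).

\emph{Minimum memory at every collusion level.}
Suppose that each window has at least \(g=L-\ell\) honest users. For \(N\ge h\),
Theorem~\ref{thm:memory} determines the minimum memory within a factor \(27\).
Its order is \((N/g)(1+\log(L/g))\).

\emph{Exact minimum load and the tradeoff.}
For \(N\ge K\) and \(L\mid K\), Theorem~\ref{thm:load} gives the minimum load
\(K\ell/g\). Thus the minimum \(K/h\) of \cite{FLK} remains attainable when
\(\ell=1\). For \(N\ge K\), Theorem~\ref{thm:tradeoff} gives the order of the
optimal load above a constant multiple of the minimum memory.

All converses allow arbitrary codes, except the one stated for linear
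placement. A factor of about two between linear and unrestricted placement at
\(\ell=h\) remains open.

\subsection{Related Work}

Coded caching originates in \cite{MAN}, and its D2D form in \cite{JCM}. File
secrecy against one user was introduced for a shared link through private coded
caching (PCC) \cite{PCC}. It was extended to fully connected D2D networks in
\cite{ZY} and to the cycle in \cite{FLK}. We use the model and the two-layer
architecture of \cite{FLK}. Ma and Shao \cite{MS} consider a shared link with at
most \(\ell\) colluders in total. We lift their scheme in
Section~\ref{sec:sparse}, and our load converse adapts their observation that a
coalition must receive its requested files in full. Bounding the number of
adversaries per neighborhood is the approach of Koo \cite{Koo} to reliable radio
broadcast.

Our memory bounds concern secret sharing in which \(L\) consecutive participants
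on a cycle recover the secret. For \(L=2\), the classical share size is \(3/2\)
times the secret size on long cycles \cite{CDGV,Stinson}. Julsgaard and Kapre
\cite{JK} recently treated five consecutive participants out of seven, giving an
entropy bound and the optimal linear share size. That cycle is shorter than
those considered here. We know of no earlier lower bound for this family that
grows with \(L\). Logarithmic entropy bounds are known for other structures,
notably the hypercube \cite{Csirmaz}.

For \(\ell=h\), our tree code is an instance of the formula construction of
\cite{BL}, balanced as in \cite{Stinson}. Its privacy proof uses the span
criterion of \cite{KW}. The constant in Lemma~\ref{lem:arc} is also the minimum
cost of covering a triangular matrix by rectangles. Our dyadic choice of pairs
follows the dual solution of Chistikov, Iv\'an, Lubiw, and Shallit \cite{CILS}
for that covering problem. Here the bound is proved for the entropies of
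arbitrary shares.

\subsection{Comparison with Full Connectivity}

When \(K=L\), a coalition without a window has at most \(h\) members. Threshold
sharing \cite{Shamir}, with the padded delivery of Section~\ref{sec:delivery},
protects against these coalitions at \(M=N+h+1\). The same memory protects
against any \(h\) users on a longer cycle. By contrast, the lower bounds in
Theorem~\ref{thm:max} use only window-free coalitions of at most \(2h\) users.
The logarithm therefore appears well before coalitions become large relative to
the window.

\section{System Model}

We adopt the communication model of \cite{FLK}. Write \([m]=\{1,\ldots,m\}\),
and let \([x,y]\) denote an interval of integers. User indices are read modulo
\(K\). The window of user \(u\) is \(\cN_r(u)=[u-r,u+r]\). Throughout,
\[
r\ge1,\quad h=2r,\quad L=h+1,\quad K\ge3L,\quad N\ge2.
\]
The library \(W=(W_1,\ldots,W_N)\) consists of independent uniform files of
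entropy \(F\). A trusted server computes the caches \(Z_k\) from \(W\) and an
independent seed, subject to \(H(Z_k)\le MF\).

Once the public demand \(\bd\in[N]^K\) is known, user \(k\) broadcasts a
function \(X_k\) of \((Z_k,\bd)\). For every demand, we require
\(\sum_kH(X_k)\le RF\), and each user \(u\) must recover \(W_{d_u}\) without
error from \(Z_u\) and \(X_{\cN_r(u)}\). For a user set \(T\), put
\(d(T)=\{d_u:u\in T\}\) and \(\cN_r(T)=\bigcup_{u\in T}\cN_r(u)\).

\begin{definition}[Locally bounded coalitions]
Fix \(\ell\in[h]\) and put \(g=L-\ell\). A coalition \(T\) is
\emph{\(\ell\)-local} if it has at most \(\ell\) members in every window. Users
outside \(T\) are \emph{honest}. A scheme is \emph{\(\ell\)-secure} if, for every
demand and every \(\ell\)-local \(T\),
\begin{equation}
I\bigl(W_{[N]\setminus d(T)};Z_T,X_{\cN_r(T)}\bigr)=0.
\label{eq:sec}
\end{equation}
\end{definition}

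The \(h\)-local coalitions are exactly those that contain no window. Take the
closure of the pairs \((M,R)\) achieved by \(\ell\)-secure schemes over all file
sizes. Let \(M_{\min}\) be the least memory in this region, and
\(R_\ell^\star(M)\) the least load at memory \(M\).

Placement is \emph{linear} if the files and the seed are uniform vectors over a
finite field and each cache is a linear function of them. Linear placement may
mix files, and it imposes no restriction on delivery.

\begin{lemma}[The caches share the library]
\label{lem:share}
In an \(\ell\)-secure scheme, the caches of any window determine \(W\), and
\(I(W;Z_T)=0\) for every \(\ell\)-local \(T\).
\end{lemma}

\begin{IEEEproof}
The caches of \(\cN_r(u)\) generate everything that \(u\) hears under every
demand. Next, let \(T\) be nonempty. If all users request file \(1\), the view of
\(T\) determines \(W_1\), so \eqref{eq:sec} gives
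\(I(W_{[2,N]};Z_T\mid W_1)=0\). If all users request file \(2\), it gives
\(I(W_1;Z_T)=0\). Add the two identities.
\end{IEEEproof}

\section{Main Secure Results}

\subsection{The Memory Cost of Secrecy}

For integers \(b\ge0\), define
\[
\lambda(x)=b-1+x/2^b,\qquad 2^b\le x\le2^{b+1}.
\]
Then \(\lambda(2x)=1+\lambda(x)\) and \(\lambda(x)\le\log x\), with equality at
powers of two. Put
\begin{equation}
a=\lfloor\log(h+2)\rfloor,\qquad
\sigma=a-1+\frac{h+2}{K}\left\lceil\frac K{2^a}\right\rceil.
\label{eq:sigma}
\end{equation}
We have \(\sigma=\lambda(h+2)\) when \(2^a\mid K\), and
\(\sigma<\lambda(h+2)+(h+2)/K\) for every \(K\).

\begin{theorem}[Secrecy against all window-free coalitions]
\label{thm:max}
Let \(N\ge2\), \(K\ge3L\), and \(\ell=h\).
\begin{enumerate}
\item Every \(h\)-secure scheme satisfies \(M\ge\frac N2\log(h+2)\).
\item Every \(h\)-secure scheme with linear placement satisfies
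\(M\ge N\lambda(h+2)\).
\item A linear \(h\)-secure scheme achieves
\((M,R)=(N\sigma+h+1,\,Kh)\).
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimum memory for every \(\ell\)]
\label{thm:memory}
Let \(N\ge2\), \(K\ge3L\), and \(\ell\in[h]\). Define
\[
\Lambda=\log\frac{h+2}{g},\qquad M_0=\frac Ng(4\Lambda+19).
\]
Every \(\ell\)-secure scheme satisfies
\begin{equation}
M\ge\frac Ng\max\{1,\Lambda/2\}.
\label{eq:memlb}
\end{equation}
If \(N\ge h\), the pair \((M_0,4Kh/g)\) is achievable, and hence
\(M_{\min}\le M_0\le27M_{\min}\).
\end{theorem}

\subsection{Load and Optimality Guarantees}

\begin{theorem}[Minimum load]
\label{thm:load}
Let \(N\ge K\ge3L\) and \(\ell\in[h]\). An \(\ell\)-secure scheme achieves
\begin{equation}
(M,R)=\left(\frac{N(h^2+h\ell+1)}{g},\ \frac{K\ell}{g}\right).
\label{eq:endpoint}
\end{equation}
With \(\tau=\lfloor K\ell/L\rfloor\), every \(\ell\)-secure scheme has
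\(R\ge K\tau/(K-\tau)\). In particular, the minimum load is exactly \(K\ell/g\)
when \(L\mid K\).
\end{theorem}

\begin{corollary}[The linear region under maximal secrecy]
Let \(\ell=h\) and \(N\ge K\ge3L\), and let \(2^aL\) divide \(K\). Every scheme
with linear placement has \(M\ge N\lambda(h+2)\) and \(R\ge Kh\). Both bounds are
met simultaneously, up to \(h+1\) additional files of memory.
\end{corollary}

\begin{IEEEproof}
Combine Theorems~\ref{thm:max} and~\ref{thm:load} with \(g=1\).
\end{IEEEproof}

\begin{theorem}[Order of the tradeoff]
\label{thm:tradeoff}
Let \(N\ge K\ge3L\) and \(\ell\in[h]\). For every \(M\ge M_0\),
\[
\frac1{18}\,\frac Kg\left(\ell+\frac NM\right)
\le R_\ell^\star(M)
\le96\,\frac Kg\left(\ell+\frac NM\right).
\]
\end{theorem}

Sections~\ref{sec:tree} and~\ref{sec:kernels} give the constructions, and
Section~\ref{sec:converse} gives the converses. Theorem~\ref{thm:tradeoff} is
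proved in Appendix~\ref{app:tradeoff}. Its constants are not optimized.

\section{Secure Lifting with Tree-Structured Outer Sharing}
\label{sec:tree}

\subsection{Composition for Coalitions}

An outer code is a randomized map from a file to \(K\) shares. It is
\emph{\(\ell\)-private} if the shares of every \(\ell\)-local coalition are
independent of the file. Apply such a code independently to each file. Write
\(S_{n,k}\) for share \(k\) of \(W_n\), and \(\cS_k=(S_{n,k})_{n\in[N]}\).

Local instance \(k\) uses \(\cS_k\) and a fresh independent seed. It produces a
sender state for user \(k\) and a receiver cache for each of its \(h\) neighbors.
The broadcast \(X_k\) depends on the sender state and the demand. A user stores
its sender state and its \(h\) receiver caches, or a function of them. The
following is the coalition form of \cite[Lemma~2]{FLK}.

\begin{lemma}[Composition]
\label{lem:compose}
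Let the outer code be \(\ell\)-private. For an \(\ell\)-local \(T\) and
\(k\notin T\), let \(V_T^{(k)}\) consist of \(X_k\) and the receiver caches of
\(T\) in instance \(k\). Suppose that, for all such \(T,k\) and all demands, the
law of \(V_T^{(k)}\) given \(\cS_k\) depends only on \((S_{n,k})_{n\in d(T)}\).
Then the scheme is \(\ell\)-secure, even if coalitions hear all \(K\) broadcasts.
\end{lemma}

\begin{IEEEproof}
Given all files and shares, the instances are independent. An instance with
\(k\in T\) has a law determined by \(\cS_k\). Hence the conditional law of
\((Z_T,X_{[K]})\) depends only on the shares of the files in \(d(T)\) and on the
shares that \(T\) holds of the other files. By privacy and independence across
files, this collection is independent of \(W_{[N]\setminus d(T)}\).
\end{IEEEproof}

All constructions use a sufficiently large finite field \(\FF\) and distinct
points \(\alpha_1,\ldots,\alpha_K\in\FF\). When a file consists of \(q\) symbols,
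we write \(\be_k=(1,\alpha_k,\ldots,\alpha_k^{q-1})\).

\subsection{The Tree Code}

Fix an integer \(j\ge0\) with \(2^j\le g\), and put
\begin{equation}
q=\left\lceil\frac{g-2^j+1}{3}\right\rceil.
\label{eq:q}
\end{equation}
Partition the cycle into \(\lceil K/2^a\rceil\) arcs of at most \(2^a\le L+1\)
users. Each arc is the root of a binary tree. Split every node with more than
\(2^j\) users into two arcs whose sizes differ by at most one. The trees have
depth at most \(a-j\), and their leaves have at most \(2^j\) users.

User \(k\) \emph{covers} a node \(\nu\) if \(\nu\subseteq\cN_r(k)\). It is
\emph{attached} to \(\nu\) if it covers \(\nu\) and either \(\nu\) is a root or
\(k\) does not cover the parent of \(\nu\). A user that covers a leaf is attached
to exactly one node on the path from that leaf to the root.

Give user \(k\) one symbol \(s_{k,\nu}\) for each node to which it is attached.
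To share \(w\in\FF^q\), choose these symbols uniformly among the solutions of
\begin{equation}
\sum_{\nu\supseteq\mu}\ \sum_{k\text{ attached to }\nu}s_{k,\nu}\be_k=w
\quad\text{for every leaf }\mu.
\label{eq:tree}
\end{equation}

\begin{lemma}[Privacy and size of the tree code]
\label{lem:tree}
System \eqref{eq:tree} is solvable for every \(w\), and the resulting code is
\(\ell\)-private. It uses at most \(K(\sigma-j)\) symbols.
\end{lemma}

\begin{IEEEproof}
A node \(\nu\) is covered by \(L+1-|\nu|\) users. A root of size \(m\) therefore
has \(L+1-m\) attached users. The two children of a node \(\nu\) have \(|\nu|\)
attachments in total. Thus the tree has at most \(L+1-m+(a-j)m\) attachments.
Summing over the roots gives \(K(\sigma-j)\).

Fix an \(\ell\)-local \(T\). We show that, for every \(w\), system
\eqref{eq:tree} has a solution in which all symbols of \(T\) are zero. Adding
such a solution maps the solutions for one secret bijectively to those for
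another, without changing the symbols of \(T\). This proves both solvability and
privacy.

Different trees have disjoint unknowns, so consider one tree. The users covering
a leaf form a window with at most \(2^j-1\) users removed. By \eqref{eq:q}, every
leaf is therefore covered by at least \(3q-2\) honest users.

Suppose that the required solution does not exist for some \(w\). Then a linear
combination of the equations cancels every honest unknown but not the right
side. Identify a linear functional on \(\FF^q\) with a polynomial \(p\) of degree
less than \(q\), so that its value at \(\be_k\) is \(p(\alpha_k)\). The
combination assigns a polynomial \(p_\mu\) to each leaf. With
\(p_\nu=\sum_{\mu\subseteq\nu}p_\mu\), we obtain
\begin{equation}
p_\nu(\alpha_k)=0\quad\text{for every honest \(k\) attached to \(\nu\)},
\label{eq:roots}
\end{equation}
and the polynomial \(p\) at the root is nonzero.

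Start at the root. While the current node has a child with the zero polynomial,
move to the other child. Every visited node carries \(p\). Let \(\nu\) be the
last one. An honest user covering \(\nu\) is attached to a visited node, so by
\eqref{eq:roots} there are at most \(q-1\) such users. Hence \(\nu\) is not a
leaf. Its left and right children \(\nu_0,\nu_1\) carry nonzero polynomials, so
each has at most \(q-1\) honest attached users.

Let \(\mu\) be the rightmost leaf under \(\nu_0\). Every user covering \(\mu\)
covers \(\nu_0\) or \(\nu_1\). Otherwise its window would lie strictly between
the endpoints of \(\nu\), which is impossible because \(|\nu|\le L+1\). Such a
user thus covers \(\nu\) or is attached to one of its children. At most
\(3(q-1)\) honest users cover \(\mu\), a contradiction.
\end{IEEEproof}

\subsection{Delivery and Memory Accounting}
\label{sec:delivery}

Share each file with the tree code. For \(u\in\cN_r(k)\), let \(P_{n,k,u}\) be
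the symbol of file \(n\) that user \(k\) holds at a node containing \(u\). Set it
to zero if there is no such symbol. Equation \eqref{eq:tree} gives
\begin{equation}
W_n=\sum_{k\in\cN_r(u)}P_{n,k,u}\be_k.
\label{eq:decode}
\end{equation}

Sender \(k\) stores its shares and an independent uniform pad \(\kappa_{k,u}\)
for each neighbor \(u\). It broadcasts the \(h\) symbols
\(P_{d_u,k,u}+\kappa_{k,u}\). Receiver \(u\) stores only
\(\sum_{k\ne u}\kappa_{k,u}\be_k\), where the sum runs over its neighbors. This
vector has the size of one file and suffices to evaluate \eqref{eq:decode}.

For secrecy, regard \(\kappa_{k,u}\) as the receiver cache of \(u\) in instance
\(k\). If \(k\notin T\), the symbols addressed to honest users are uniform and
independent of the rest of \(V_T^{(k)}\). The other symbols involve only files in
\(d(T)\). Lemma~\ref{lem:compose} applies.

Finally, divide each file into \(K\) parts and use the \(K\) cyclic shifts of
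this scheme independently. This equalizes the caches and gives
\begin{equation}
(M,R)=\left(\frac{N(\sigma-j)+h}{q}+1,\ \frac{Kh}{q}\right).
\label{eq:treepoint}
\end{equation}

\begin{IEEEproof}[Achievability in Theorems~\ref{thm:max} and~\ref{thm:memory}]
For \(\ell=h\), take \(j=0\) and \(q=1\) in \eqref{eq:treepoint}.

For general \(\ell\), take \(j=\lfloor\log(g/4+1)\rfloor\). Then \(q\ge g/4\) and
\(j>\log g-3\). Since \((h+2)/K<1/2\), we have \(\sigma-j<\Lambda+7/2\).
Therefore \(R\le4Kh/g\) and
\[
M\le\frac Ng(4\Lambda+14)+\frac{4h+g}{g}\le M_0,
\]
where the last step uses \(N\ge h\ge g\). The factor \(27\) follows from
\eqref{eq:memlb} and \(4\Lambda+19\le27\max\{1,\Lambda/2\}\).
\end{IEEEproof}

\begin{example}[Radius one]
Let \(r=1\), \(\ell=2\), and \(4\mid K\). For each pair \(\{u,u+1\}\) with \(u\)
odd, the code gives fresh pads \(A\) and \(B\) to users \(u\) and \(u+1\). Both
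\(u-1\) and \(u+2\) receive \(w-A-B\). Every user holds two symbols per file, and
every coalition without three consecutive users learns nothing from its shares.
The resulting point is \((2N+3,2K)\). Since \(\lambda(4)=2\), no linear placement
improves the coefficient of \(N\).
\end{example}

\section{Local Kernels for Lower Load}
\label{sec:kernels}

\subsection{The Minimum-Load Endpoint}

\begin{IEEEproof}[Achievability in Theorem~\ref{thm:load}]
Let each file have \(q=g\) symbols. Independently for every file \(n\) and user
\(u\), choose \((P_{n,k,u})_{k\in\cN_r(u)}\) uniformly subject to
\eqref{eq:decode}. The share of user \(k\) is
\(S_{n,k}=(P_{n,k,u})_{u\in\cN_r(k)}\). The honest users in any window have
vectors \(\be_k\) that span \(\FF^g\), so this outer code is \(\ell\)-private.

For each file \(n\) and neighbor \(u\), sender \(k\) stores an independent
uniform polynomial \(Y_{n,k,u}\) of degree less than \(\ell\). It also stores
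\(P_{n,k,k}\). Each neighbor \(v\) of \(k\) stores, for all these \(n\) and
\(u\),
\[
C^{v}_{n,k,u}=Y_{n,k,u}(\alpha_v)+\mathbf 1\{u=v\}P_{n,k,v}.
\]
Sender \(k\) broadcasts the \(\ell\) coefficients of \(X_k=\sum_uY_{d_u,k,u}\).
Since
\begin{equation}
X_k(\alpha_v)=\sum_uC^v_{d_u,k,u}-P_{d_v,k,v},
\label{eq:eval}
\end{equation}
user \(v\) obtains every term needed in \eqref{eq:decode}. Each user stores
\(N(h\ell+1+h^2)\) symbols and sends \(\ell\), which gives \eqref{eq:endpoint}.

Let \(k\notin T\). At most \(\ell\) neighbors of \(k\) belong to \(T\). Their
cached symbols in instance \(k\) are therefore independent and uniform for every
value of \(\cS_k\). Given these symbols and \(\cS_k\), each \(Y_{n,k,u}\) is
uniform among polynomials with prescribed values at their points \(\alpha_v\).
Thus \(X_k\) is uniform among the polynomials of degree less than \(\ell\) that
satisfy \eqref{eq:eval} for \(v\in T\cap\cN_r(k)\). This law involves only files
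in \(d(T)\), and Lemma~\ref{lem:compose} gives secrecy.
\end{IEEEproof}

\subsection{Sparse Coalitions}
\label{sec:sparse}

When \(\ell\) is small, a simpler outer code nearly preserves the PCC-lift points
of \cite[Theorem~2]{FLK}.

\begin{proposition}
\label{prop:sparse}
Let \(3\ell<L\), and let \(t\) be an integer with \(0\le t<h/\ell\). An
\(\ell\)-secure scheme achieves
\begin{equation}
(M,R)=\rho\left(\frac{N(t+1)}{h-t}+1+\frac1{t+1},\ \frac K{t+1}\right),
\label{eq:sparse}
\end{equation}
where
\[
\rho=\frac{h-t}{L-3\ell}\cdot\frac{\binom ht}{\binom{h-\ell}t}
\le\frac{h-t}{(L-3\ell)(1-t\ell/h)}.
\]
In particular, \(\rho\to1\) when \((t+1)\ell/h\to0\).
\end{proposition}

\begin{IEEEproof}
Partition the cycle into arcs of \(L\) users and at most one shorter arc. For
each arc, draw an independent uniform polynomial \(p\) of degree less than
\(\ell\). To share \(w\in\FF^{L-3\ell}\), give user \(k\) in that arc the symbol
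\(\langle\mathbf b_k,w\rangle+p(\alpha_k)\). An \(\ell\)-local coalition has at
most \(\ell\) members per arc, so the code is \(\ell\)-private.

A window meets at most three arcs. Its pads thus lie in a subspace of \(\FF^L\)
of dimension at most \(3\ell\). The window recovers \(w\) if the matrix with rows
\(\mathbf b_k\) has full column rank modulo this subspace. This holds whenever a
certain nonzero polynomial of degree at most \(L\) in the entries of the
\(\mathbf b_k\) does not vanish. For \(|\FF|>KL\), one choice of the vectors
satisfies all \(K\) conditions. Each share has size \(F/(L-3\ell)\).

At each sender, run the scheme of Ma and Shao \cite{MS}, using independent
repetitions of the outer code to allow subdivision. Put
\(B=\binom{h-\ell}t\). Encode each local file into \(\binom ht\) blocks, each a
fraction \(1/B\) of its size. Use a ramp code in which all blocks recover the
local file and any \(\binom ht-B\) reveal nothing. Index the blocks by
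\(t\)-subsets of receivers, and draw a key for each \((t+1)\)-subset. The sender
stores all blocks and keys. A receiver stores those whose index contains it.

For each \((t+1)\)-subset \(U\), broadcast its key plus the sum, over \(v\in U\),
of the block of file \(d_v\) indexed by \(U\setminus\{v\}\). Each receiver obtains
all blocks of its requested share, and then recovers its file from its window.

At most \(\ell\) receivers hold at most \(\binom ht-B\) blocks of each local
file. If \(U\) misses the coalition, its packet is masked by an unknown key. If
\(U\) contains a member \(v\), its packet is a function of the cache of \(v\) and
a block of file \(d_v\). Lemma~\ref{lem:compose} therefore applies.

One sender state and \(h\) receiver caches contain
\(\binom ht[N(t+1)+(h-t)(1+\frac1{t+1})]\) blocks, and each sender transmits
\(\binom h{t+1}\) blocks. This gives \eqref{eq:sparse}. Finally,
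\(B/\binom ht\) is the probability that a random \(t\)-subset misses \(\ell\)
fixed receivers, which is at least \(1-t\ell/h\).
\end{IEEEproof}

\section{Secure Converses}
\label{sec:converse}

\subsection{The Logarithmic Memory Bound}

The main step is an entropy inequality for an arc of two windows. It is proved
in Appendix~\ref{app:arc}.

\begin{lemma}[Arc inequality]
\label{lem:arc}
Let \(W,S_1,\ldots,S_{2m}\) be discrete random variables of finite entropy.
Suppose that any \(m\) consecutive \(S_i\) determine \(W\), and that \(S_I\) is
independent of \(W\) whenever \(I\) has no \(m\) consecutive indices. With
\(b=\lfloor\log(m+1)\rfloor\),
\begin{align*}
\sum_{i=1}^{2m}H(S_i)&\ge\bigl[(m+1)(b+2)-2^{b+1}\bigr]H(W)\\
&\ge(m+1)\log(m+1)\,H(W).
\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of \eqref{eq:memlb} and Theorem~\ref{thm:max}, part 1]
Any \(\ell\) users of a window form an \(\ell\)-local coalition. By
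Lemma~\ref{lem:share}, the other \(g\) caches have joint entropy at least \(NF\).
Hence \(M\ge N/g\).

Put \(m=\lfloor L/g\rfloor\). Partition \([L]\) into \(m\) consecutive blocks of
at least \(g\) users, and extend this partition to the integers with period
\(L\). For \(i\in[2m]\), let \(S_i\) collect the caches of block \(i\). Any \(m\)
consecutive blocks form a window, so they determine \(W\).

Let \(T\) be a union of blocks with indices in \([2m]\), including no \(m\)
consecutive blocks. We claim that \(T\) is \(\ell\)-local. Since \(K\ge3L\), it
suffices to check intervals of \(L\) integers, treating all points outside
\([2L]\) as honest. An interval that consists of \(m\) full blocks contains an
honest block. Any other interval consists of \(m-1\) full blocks, a suffix of
some block \(i\), and a prefix of block \(i+m\). The two partial blocks together
have the size of block \(i\). Either one of the full blocks is honest, or both
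\(i\) and \(i+m\) are honest. In all cases, the interval has at least \(g\)
honest points.

Lemmas~\ref{lem:share} and~\ref{lem:arc} now give
\(2LM\ge N(m+1)\log(m+1)\). Since \(m+1\ge(L+1)/g\), we obtain
\(M\ge N\Lambda/(2g)\). The case \(g=1\) is part 1 of Theorem~\ref{thm:max}.
\end{IEEEproof}

\begin{remark}[The remaining factor two]
For \(m=L\), a single tree on \(L+1\) receivers with \(j=0\) and \(q=1\) attains
the first bound in Lemma~\ref{lem:arc}. Thus the total share size on an isolated
arc is determined exactly, for arbitrary codes. On a cycle, however, each user
serves near the left end of some windows and near the right end of others. The
arc inequality charges it for only one of these roles.
Appendix~\ref{app:linear} proves part 2 of Theorem~\ref{thm:max} by charging for
both. That argument uses linearity, and we do not know whether its conclusion
holds for nonlinear placement.
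\end{remark}

\subsection{The Load Bound}

\begin{IEEEproof}[Converse in Theorem~\ref{thm:load}]
Consider the evenly spaced coalition
\[
T=\{\lfloor iK/\tau\rfloor:0\le i<\tau\}.
\]
It has \(\tau\) members, and a window contains at most
\(\lceil L\tau/K\rceil\le\ell\) of them. Fix a demand with \(K\) distinct files.
By Lemma~\ref{lem:share}, \(W_{d(T)}\) is independent of \(Z_T\). It is
determined by \(Z_T\) and the honest broadcasts, since \(Z_T\) generates the
others. Hence
\[
\tau F\le\sum_{k\notin T}H(X_k).
\]
Sum this inequality over the \(K\) cyclic shifts of \(T\), keeping the demand
fixed. Each sender is honest in \(K-\tau\) shifts, so \(K\tau\le(K-\tau)R\).
\end{IEEEproof}

\section{Conclusion}

On a cycle with \(K\ge3(h+1)\), D2D caching can resist every coalition that lacks
a complete reception window. For large libraries, the required memory per file
is of order \(\log h\), compared with one under full connectivity. The tree code
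is optimal among linear placements up to its pads and a rounding term. For
\(N\ge K\), the results also give the order of the minimum memory for every
\(\ell\), and of the optimal load above a constant multiple of that memory. Two
questions remain: whether nonlinear placement can improve the leading constant
at \(\ell=h\), and what the exact memory per file is for \(\ell<h\).

\appendices

\section{Proof of Lemma~\ref{lem:arc}}
\label{app:arc}

We use one elementary identity. If \(D\) is independent of \(W\) and \((D,S)\)
determines \(W\), then
\begin{equation}
H(S\mid D)=H(W)+H(S\mid D,W).
\label{eq:pivot}
\end{equation}
For \(i,x\in[2m]\), define
\[
\varphi_i(x)=H\bigl(S_i\mid S_{[x]\setminus\{i\}},W\bigr).
\]
This quantity is nonnegative and nonincreasing in \(x\). Apply \eqref{eq:pivot}
to \(S_i\), with \(D\) the other members of the run of \(m\) variables ending at
\(\max\{i,m\}\). This gives
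\begin{equation}
H(S_i)\ge H(W)+\varphi_i(\max\{i,m\}).
\label{eq:base}
\end{equation}

\emph{An inequality for two users.}
For \(1\le k\le m<k'\le x<k+m\), we claim that
\begin{multline}
\bigl[\varphi_k(k'-1)-\varphi_k(x)\bigr]\\
+\bigl[\varphi_{k'}(x)-\varphi_{k'}(k+m)\bigr]\ge H(W).
\label{eq:pair}
\end{multline}
Put \(C=S_{[x]\setminus\{k,k'\}}\) and \(D=S_{[k+m]\setminus\{k,k'\}}\). Since
\(\varphi_k(k'-1)\ge H(S_k\mid C,W)\), the first bracket is at least
\[
I(S_k;S_{k'}\mid C,W)=H(S_{k'}\mid C,W)-\varphi_{k'}(x).
\]
Neither \([x]\setminus\{k\}\) nor \([k+m]\setminus\{k,k'\}\) contains \(m\)
consecutive indices. Thus \((C,S_{k'})\) is independent of \(W\), and so is
\(D\). The pair \((D,S_{k'})\) includes \(S_{k+1},\ldots,S_{k+m}\) and determines
\(W\). Consequently,
\begin{align*}
H(S_{k'}\mid C,W)&=H(S_{k'}\mid C)\ge H(S_{k'}\mid D)\\
&=H(W)+H(S_{k'}\mid D,W)\\
&\ge H(W)+\varphi_{k'}(k+m).
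\end{align*}
This proves \eqref{eq:pair}.

\emph{Summation over scales.}
For each \(t\in[b]\) and \(k\in[2^t,m]\), apply \eqref{eq:pair} with
\[
k'=k+m+1-2^t,\qquad x=k+m-2^{t-1}.
\]
The two brackets become
\begin{gather*}
\varphi_k(k+m-2^t)-\varphi_k(k+m-2^{t-1}),\\
\varphi_{k'}(k'-1+2^{t-1})-\varphi_{k'}(k'-1+2^t).
\end{gather*}
For fixed \(k\), the first brackets are decrements of \(\varphi_k\) over
nonoverlapping intervals with left endpoints at least \(m\). They sum to at most
\(\varphi_k(m)\). For fixed \(k'\), the second brackets similarly sum to at most
\(\varphi_{k'}(k')\). There are \(m+1-2^t\) applications at scale \(t\). Together
with \eqref{eq:base}, this yields
\[
\sum_{i=1}^{2m}H(S_i)\ge\Bigl[2m+\sum_{t=1}^b(m+1-2^t)\Bigr]H(W).
\]
The coefficient equals \((m+1)(b+2)-2^{b+1}\). Writing \(m+1=2^{b+z}\) with
\(0\le z<1\), it is \((m+1)(b+2-2^{1-z})\). Concavity gives \(2-2^{1-z}\ge z\),
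which proves the second bound.

\section{Proof of Theorem~\ref{thm:max}, Part 2}
\label{app:linear}

Let \(\cW\) be the library space, and normalize all dimensions by \(\dim\cW\).
Take the alphabet of \(Z_k\) to be the image of its placement map. Its normalized
dimension is at most \(M/N\).

\emph{Spaces of decoding contributions.}
Index the window \([x-L+1,x]\) by its right endpoint \(x\). By
Lemma~\ref{lem:share} and linearity, there are linear maps \(D_{x,k}\) with
\[
W=\sum_kD_{x,k}Z_k,
\]
where \(D_{x,k}=0\) unless \(k\) belongs to window \(x\). Let \(V_k\) be the space
of functions \(x\mapsto D_{x,k}z\), as \(z\) ranges over the alphabet of \(Z_k\).
These functions take values in \(\cW\) and vanish outside \([k,k+L-1]\).

For \(s\in[L]\), let \(c_k(s)\) be the dimension of the restriction of \(V_k\) to
its first \(s\) positions, \([k,k+s-1]\). Then \(c_k(L)\le M/N\). For \(s<s'\),
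the difference \(c_k(s')-c_k(s)\) is the dimension of the restriction to the
first \(s'\) positions of those functions that vanish on the first \(s\).

Let \(T\) contain no window. Since \(Z_T\) is independent of \(W\), for every
\(w\in\cW\) there is a seed for which \(W=w\) and \(Z_T=0\). This seed can be
chosen linearly in \(w\). Hence there are functions \(f_k\in V_k\), linear in
\(w\), such that
\begin{equation}
\sum_{k\notin T}f_k(x)=w\quad\text{for every }x.
\label{eq:unity}
\end{equation}
Taking \(T=[k-L+1,k+L-1]\setminus\{k\}\) gives a function \(f^0\in V_k\) equal to
\(w\) on \([k,k+L-1]\). In particular, \(c_k(1)=1\).

\emph{An inequality for two users.}
Let \(i,i'\ge1\) with \(s=i+i'\le L\), and put \(k'=k+L+1-s\). Apply
\eqref{eq:unity} to
\[
T=[k-L+1,k+L]\setminus\{k,k'\},
\]
which contains no window. We obtain \(f\in V_k\) and \(f'\in V_{k'}\) with
\(f+f'=w\) on \([k,k+L]\). Since \(f(k+L)=0\), we have \(f'(k+L)=w\). Let
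\(\gamma\) be the normalized rank of the map that sends \(w\) to the restriction
of \(f'\) to \([k',k'+i-1]\).

The function \(f^0-f\in V_k\) agrees with \(f'\) on \([k,k+L-1]\). It therefore
vanishes on the first \(L+1-s\) positions of \(V_k\), and it has rank \(\gamma\)
on the next \(i\) positions. Thus
\[
c_k(L+1-i')-c_k(L+1-s)\ge\gamma.
\]
For \(w\) in the kernel of the same map, \(f'\) vanishes on the first \(i\)
positions of \(V_{k'}\). At its \(s\)-th position, \(k+L\), it equals \(w\). Hence
\[
c_{k'}(s)-c_{k'}(i)\ge1-\gamma.
\]
Add these inequalities and average over \(k\). With \(c(s)=K^{-1}\sum_kc_k(s)\),
we obtain
\begin{equation}
c(L+1-i')-c(L+1-s)+c(s)-c(i)\ge1.
\label{eq:linpair}
\end{equation}

\emph{Solving the recursion.}
Define
\[
G(s)=c(s)+c(L)-c(L+1-s),\qquad s\in[L].
\]
Then \(G(1)=1\). Adding \eqref{eq:linpair} to the same inequality with \(i\) and
\(i'\) exchanged gives
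\[
G(i+i')\ge1+\frac{G(i)+G(i')}{2}.
\]
We deduce by induction that \(G(s)\ge1+\lambda(s)\). For \(s\ge2\), take
\(i=\lfloor s/2\rfloor\) and \(i'=\lceil s/2\rceil\). Since \(\lambda\) is affine
between consecutive integers,
\[
G(s)\ge2+\lambda(s/2)=1+\lambda(s).
\]
Finally, \(L+1=2(r+1)\), so \(G(r+1)=c(L)\). Therefore
\[
M/N\ge c(L)\ge1+\lambda(r+1)=\lambda(h+2).
\]

\section{Proof of Theorem~\ref{thm:tradeoff}}
\label{app:tradeoff}

\emph{Upper bound.}
If \(\ell>L/6\), Theorem~\ref{thm:memory} gives load \(4Kh/g\le24K\ell/g\) at
every \(M\ge M_0\).

Suppose that \(\ell\le L/6\). For \(t\le h/(2\ell)\),
Proposition~\ref{prop:sparse} has \(\rho\le4(h-t)/L\). Since \(N\ge h\), its
memory is at most
\[
\frac4L\bigl[(t+1)N+2h\bigr]\le\frac{12(t+1)N}{L},
\]
and its load is at most \(4K/(t+1)\). As \(M\ge M_0\ge12N/L\), we may choose
\begin{align*}
t+1&=\min\left\{\left\lfloor\frac{ML}{12N}\right\rfloor,
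\left\lfloor\frac h{2\ell}\right\rfloor+1\right\}\\
&\ge\min\left\{\frac{ML}{24N},\frac h{2\ell}\right\}.
\end{align*}
The load is then at most \(\max\{96KN/(ML),\,8K\ell/h\}\). The upper bound
follows from \(g\le h<L\).

\emph{Lower bound when \(N/M\le2\ell\).}
Both \(K\ell/L\) and \(Kg/L\) are at least \(3\). Hence
\[
\tau\ge\frac34\,\frac{K\ell}{L},\qquad
K-\tau=\left\lceil\frac{Kg}L\right\rceil\le\frac43\,\frac{Kg}{L}.
\]
Theorem~\ref{thm:load} gives \(R\ge K\ell/(2g)\), which is at least
\((K/(6g))(\ell+N/M)\).

\emph{Lower bound when \(N/M>2\ell\).}
Since \(M\ge N/g\), we have \(g>2\ell\) and thus \(h<3g/2\). The non-secure
converse \cite[Theorem~6]{FLK} states that, for \(N\ge K\ge h+1\) and
\(1\le s\le K-1\), every reliable scheme satisfies
\[
R\ge\frac{Ks}{\min\{h,K-s\}}\left(1-\frac{sM}N\right).
\]
Take \(s=\lfloor N/(2M)\rfloor\). Then \(1\le s\le g/2\) and \(s\ge N/(4M)\), so
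\[
R\ge\frac{KN}{8hM}\ge\frac{KN}{12gM}
\ge\frac1{18}\,\frac Kg\left(\ell+\frac NM\right).
\]

\begin{thebibliography}{99}
\bibitem{FLK} H. Fang, N. Liu, and W. Kang, ``Secure D2D coded caching under
radius-limited connectivity via lifting,'' arXiv:2610.05065, 2026.

\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{JCM} M. Ji, G. Caire, and A. F. Molisch, ``Fundamental limits of caching
in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, 2016.

\bibitem{PCC} V. Ravindrakumar, P. Panda, N. Karamchandani, and V. Prabhakaran,
``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13,
no.~3, 2018.

\bibitem{ZY} A. A. Zewail and A. Yener, ``Device-to-device secure coded
caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020.

\bibitem{MS} K. Ma and S. Shao, ``Secure coded caching with colluding users,''
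arXiv:1910.08268, 2019.

\bibitem{Koo} C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine
adversarial behavior,'' in \emph{Proc. ACM PODC}, 2004.

\bibitem{CDGV} R. M. Capocelli, A. De Santis, L. Gargano, and U. Vaccaro, ``On
the size of shares for secret sharing schemes,'' \emph{J. Cryptology}, vol.~6,
1993.

\bibitem{Stinson} D. R. Stinson, ``Decomposition constructions for secret-sharing
schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, 1994.

\bibitem{JK} T. Julsgaard and S. Kapre, ``Finite share sizes in cyclic secret
sharing,'' arXiv:2612.42429, 2026.

\bibitem{Csirmaz} L. Csirmaz, ``Secret sharing on the \(d\)-dimensional cube,''
arXiv:1310.4640, 2013.

\bibitem{BL} J. Benaloh and J. Leichter, ``Generalized secret sharing and
monotone functions,'' in \emph{Proc. CRYPTO}, 1988.

\bibitem{KW} M. Karchmer and A. Wigderson, ``On span programs,'' in \emph{Proc.
Structure in Complexity Theory}, 1993.

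\bibitem{CILS} D. Chistikov, S. Iv\'an, A. Lubiw, and J. Shallit, ``Fractional
coverings, greedy coverings, and rectifier networks,'' arXiv:1509.07588, 2015.

\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM},
vol.~22, no.~11, 1979.
\end{thebibliography}
\end{document}
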